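\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Short Tolerance Intervals:\\
The Second-Order Price of Placement in Regular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A distribution-free tolerance interval pays in width both for certifying its
content and for learning its placement. We show that in regular models these
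costs add, to second order, as though each task had the whole iid sample to
itself. Regularity requires a Lipschitz density that crosses its optimal level
linearly at two endpoints, together with variance and density bounds on the
interval scores. An interval that misses the required content is charged the
width it would have needed. Under this criterion, the minimax cost beyond an
explicit \(n^{-1/2}\) confidence term is \(\{1+o(1)\}r_n\), where \(r_n\) is the
minimax risk of estimating the placement with no tolerance requirement. This
holds for every uniformly regular family whose \(r_n\) is finite, regularly
varying, and of larger order than \(1/n\). It covers regression bands as well as
univariate intervals.

The upper bound comes from a calibration that is valid in finite samples for
every continuous distribution and every fitting rule. It contains one constant
that we do not optimize. For regular H\"older densities of order \(\beta\ge1\),
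the price of placement has order \(n^{-2\beta/(2\beta+1)}\), whereas sample
splitting pays at least order \(n^{-3\beta/(4\beta+1)}\). For Gaussian
regression with uniform design over a periodic Sobolev ball, we obtain the
second-order constant in closed form.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A tolerance interval must contain a fraction \(c\) of the population with
confidence \(1-\alpha\). When its placement is fixed in advance, order
statistics provide this guarantee for every continuous distribution
\citep{Wilks1941}. A short interval, however, must be placed where the density
is high, and that location has to be learned from the observations that also
certify the content. The question studied here is how much width is necessarily
lost by asking one sample to do both jobs.

\citet{DeLeon2026} treat content, placement, and confidence as distinct
components of the problem. Their mean-tilted intervals describe the placements
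available at a fixed content. Their tolerance procedure, TCSP, reports the
shortest order-statistic window at a count calibrated by the uniform scan
statistic, in the spirit of \citet{DiBucchianico2001}. The scan protects against
all placements at once. Its count therefore exceeds the Wilks count by an amount
of order \(\sqrt n\) \citep[see][]{Cressie1980}, which is a first-order charge.
De Leon et al.\ leave open the asymptotics of the selected interval, the
transfer of a guarantee to fitted endpoints, and calibration for regression.

Other approaches involve different compromises. The density-based regions of
\citet{ChatterjeePatra1980} have asymptotic guarantees, and those of
\citet{Lei2013} control expected content. Sample splitting gives a finite-sample
tolerance statement for any fitting rule \citep{Vovk2012}, but each observation
then serves only one task. Full conformal prediction and the jackknife+ reuse
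the data and have no such statement in general \citep{BianBarber2023}. They
acquire one under stability or model assumptions
\citep{LiangBarber2025,GibbsCandes2025}. Recent length analyses, such as
\citet{Yao2025} and \citet{Wang2026}, concern particular conformal procedures.
Our aim is the optimum over all procedures with a distribution-free guarantee.

There are three main results. First, at a regular distribution, every valid
procedure pays a universal confidence term plus essentially all of its own
placement risk, up to \(O(1/n)\). Second, any fitting rule can be given a
finite-sample guarantee, with no stability assumption, at a cost governed by the
observed disagreement among its successive fits. Third, these bounds match. Let
\(r_n\) be the minimax placement risk over a uniformly regular family. If
\(r_n\) is finite and regularly varying and \(nr_n\to\infty\), the optimal width
has, in the minimax sense of Theorem~\ref{thm:minimax}, the form
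\[
\underbrace{W_F}_{\text{content}}
\;+\;
\underbrace{\frac{\kappa}{\lambda_F\sqrt n}}_{\text{confidence}}
\;+\;
\underbrace{\{1+o(1)\}\,r_n}_{\text{placement}} .
\]
Here \(W_F\) is the shortest population width, \(\lambda_F\) is the density at
its endpoints, and \(\kappa\) depends only on \(c\) and \(\alpha\). The model
enters only through efficiency. Validity is required, and obtained, outside the
model as well.

The scope is iid sampling with fixed \(c\) and \(\alpha<1/2\). In regression,
content and width are averaged over the covariate distribution. The exact
constant refers to a criterion that charges an undercovering interval the width
it would have needed. The width results require the regularity conditions of
Section~\ref{sec:targets}, while the validity result requires only continuity.

Section~\ref{sec:targets} defines the criterion, and Section~\ref{sec:lower}
gives the lower bound. Section~\ref{sec:calibration} constructs the calibration.
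Section~\ref{sec:price} states the minimax theorem and two applications, and
Section~\ref{sec:discussion} discusses limitations. All proofs are in the
supplement that follows.

\section{Placement and Excess Width}
\label{sec:targets}

Let \(Z_i=(X_i,Y_i)\), \(i=1,\ldots,n\), be iid from \(F\), with \(Y_i\) real and
\(X_i\) in a standard Borel space. Univariate intervals correspond to a constant
covariate. Call \(F\) continuous if the conditional laws of \(Y\) given \(X\)
have no atoms. Fix \(c\in(0,1)\) and \(\alpha\in(0,1/2)\), and put
\[
\sigma^2=c(1-c),\qquad z=\Phi^{-1}(1-\alpha),\qquad
\kappa=\sigma\{(1-\alpha)z+\phi(z)\}.
\]

A \emph{placement} is a pair of measurable endpoint functions \((a,b)\). As in
\citet{Romano2019}, we identify it with the score
\[
s(x,y)=\max\{a(x)-y,\;y-b(x)\}.
\]
The band \(\{s\le t\}\) has section \([a(x)-t,b(x)+t]\), read as empty when the
endpoints are reversed. The width \(w_F(S)\) of a region \(S\) is the expected
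length of its section \(S_X\). For continuous \(F\) and \(q\in(0,1)\), let
\(t_q\) be the lower \(q\)-quantile of \(s(Z)\). Then
\(B_q(s)=\{s\le t_q\}\) has content exactly \(q\).

Fix a class \(\mathcal S\) of admissible placements. Without covariates,
\(\mathcal S\) contains all pairs of real numbers. A \emph{tolerance procedure}
is a measurable, possibly randomized, choice of \(\widehat s\in\mathcal S\) and
\(\widehat t\in[-\infty,\infty]\) such that \(T=\{\widehat s\le\widehat t\}\)
satisfies
\begin{equation}
\Pr\nolimits_G^n\{G(T)\ge c\}\ge1-\alpha
\qquad\text{for every continuous }G.
\label{eq:valid}
\end{equation}

Width is assessed at distributions of the following kind. Given
\(K\ge2/\min(c,1-c)\), call \(F\) \emph{\(K\)-regular} if it satisfies three
conditions.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item The conditional densities \(f(\cdot\mid x)\) are \(K\)-Lipschitz on \(\R\).
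\item For some \(\lambda_F\ge1/K\), the set \(S_F=\{f\ge\lambda_F\}\) has content
\(c\), its sections are intervals \([a_F(x),b_F(x)]\) of length at least \(1/K\),
and
\[
|f(y\mid x)-\lambda_F|\ge K^{-1}\min\{1,\,|y-a_F(x)|,\,|y-b_F(x)|\}.
\]
\item For every \(s\in\mathcal S\), the band \(B_c(s)\) has finite width, and
\(s(Z)\) has variance at most \(K\) and density at least \(1/K\) on
\([t_{c-1/K},t_{c+1/K}]\).
\end{enumerate}
Condition (R2) is a margin condition of the kind used in level-set estimation
\citep{Polonik1995}. Without covariates, (R3) holds if \(\Var(Y)\le K\) and
\(f\ge1/K\) between the quantiles of orders \(p\) and \(1-p\), where
\(p=\min(c,1-c)/4\). Indeed, every interval with content within \(1/K\) of \(c\)
has an endpoint in that range. Each Normal, Student \(t_3\), lognormal,
asymmetric Laplace, and two-piece Normal law is thus regular for some \(K\).

For regular \(F\), the band \(S_F\) has the smallest width among all regions of
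content at least \(c\). Write \(W_F=w_F(S_F)\). The \emph{placement regret} of
\(s\) and the \emph{charged excess width} of \(T=\{s\le t\}\) are
\[
\rho_F(s)=w_F\{B_c(s)\}-W_F,\qquad
L_F(T)=\max\{w_F(T)-W_F,\;\rho_F(s)\}.
\]
The regret is the width lost by using \(s\) when an oracle supplies the
threshold. In the notation of \citet{DeLeon2026}, it is
\(W_c(u)-\min_vW_c(v)\), where \(u\) is the lower-tail index of \(B_c(s)\).
Whenever \(T\) attains content \(c\), \(L_F(T)\) is its actual excess width.
Otherwise \(T\) is first widened until it attains that content. Some convention
of this kind is needed, since \eqref{eq:valid} permits an empty interval with
probability \(\alpha\).

\section{A Lower Bound for All Tolerance Procedures}
\label{sec:lower}

The first result holds at each regular distribution, even for a procedure
designed for that distribution.

\begin{theorem}[Confidence and placement costs add]
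\label{thm:lower}
For each \(\eta\in(0,1)\) there is \(C=C(c,\alpha,K,\eta)\) such that, for every
\(n\), every tolerance procedure, and every \(K\)-regular \(F\),
\begin{align}
\E_FL_F(T)&\ge\frac{\kappa}{\lambda_F\sqrt n}
+(1-\eta)\,\E_F\rho_F(\widehat s)-\frac Cn,
\label{eq:lower}\\
\E_F\{w_F(T)-W_F\}_+&\ge\frac{\kappa}{\lambda_F\sqrt n}
+(1-\eta)\,\E_F[\rho_F(\widehat s)\ind\{F(T)\ge c\}]-\frac Cn.
\label{eq:lower-plain}
\end{align}
\end{theorem}

The first term is the leading cost of a Wilks limit applied to the optimal
score. The proof builds on the optimality of the sign test
\citep[Section~3.8]{LehmannRomano2005} and on the relation between power and
expected length \citep{Pratt1961}. The additional step is to subtract the regret
before applying the testing argument, so that the two costs add.

\section{Progressive Calibration}
\label{sec:calibration}

To match \eqref{eq:lower}, nearly all observations must be used for fitting, and
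the calibration must have the precision of all \(n\). We let each training
observation test a region fitted before it was seen. A small holdout then
transfers that information to the final fit.

\paragraph{Running regions.}
Fix \(\varepsilon\in(0,1/2]\) and \(n\ge2\). Put
\(N=\lfloor(1-\varepsilon)n\rfloor\), \(m=n-N\), and \(\nu=N/n\). Let
\(\widehat s\in\mathcal S\) be any placement computed from \(Z_1,\ldots,Z_N\). For
\(i\le N\), let \(S_i\) be any region computed from \(Z_1,\ldots,Z_{i-1}\). Define
\[
\bar g=\frac1N\sum_{i=1}^N\ind_{S_i},\qquad
\widehat p=\frac1N\sum_{i=1}^N\ind(Z_i\in S_i).
\]
Write \(\Pm\) for the empirical distribution of the last \(m\) observations. For
a region \(S\), the estimated content and the estimated disagreement are
\[
\widehat C(S)=\Pm(S)-\nu(\Pm\bar g-\widehat p),\qquad
\widehat D(S)=\Pm|\ind_S-\bar g|.
\]
If every \(S_i\) equals \(S\), then \(\widehat C(S)\) is the full-sample
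proportion in \(S\).

The average \(\widehat p\) is the progressive validation estimate of
\citet{Blum1999}. Online fits serve as baselines in the generalization bounds of
\citet{Mhammedi2019}, and the correction in \(\widehat C\) is a control variate
like that of \citet{Angelopoulos2023}. What is needed here is a rule that keeps
the Gaussian critical value \(z\), is valid for arbitrary fits, and has a
remainder below the second-order term.

\paragraph{Certified threshold.}
Let \(\psi(x)=(1+x)\sqrt{\log(3+x)}\), and fix \(A>0\). Call \(S\)
\emph{certified} if
\begin{equation}
\widehat C(S)\ge c+\frac{z\sigma}{\sqrt n}
+\frac An\,\psi\{\sqrt n\,\widehat D(S)\}
\qquad\text{or}\qquad
\Pm(S)\ge c+\sqrt{\frac{\log(n/\alpha)}{2m}}.
\label{eq:certify}
\end{equation}
The reported band is \(\widehat T=\{\widehat s\le\widehat t\}\), where
\[
\widehat t=\inf\bigl\{t\in\R:\ \{\widehat s\le t'\}\text{ is certified for all }
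t'\ge t\bigr\}.
\]
Thus \(\widehat t\) is one of the holdout scores or is infinite.

\begin{theorem}[Validity and cost of calibration]
\label{thm:calibration}
There is \(A_*=A_*(c,\alpha,\varepsilon)\) such that the following statements
hold for every \(A\ge A_*\), all rules producing \(\widehat s\) and
\(S_1,\ldots,S_N\), and every continuous \(F\).
\begin{enumerate}[label=(\alph*)]
\item For every \(n\ge2\), \(\Pr_F^n\{F(\widehat T)\ge c\}\ge1-\alpha\).
\item Put \(Q=\{F(\widehat T)-c\}_+\) and
\(D=N^{-1}\sum_{i\le N}F\{S_i\sd B_c(\widehat s)\}\). There are \(C\) and
\(n_0\), depending only on \((c,\alpha,\varepsilon,A)\), such that for
\(n\ge n_0\),
\[
\E Q\le\frac{\kappa}{\sqrt n}+\frac Cn\,\E\psi(\sqrt nD),
\qquad
\E Q^2\le\frac Cn\,\E\psi(\sqrt nD).
\]
\end{enumerate}
\end{theorem}

The leading term involves \(n\), although only a fraction \(\varepsilon\) of the
sample is held out. The proof uses nothing about \(\widehat s\) except that its
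law under \(F\) has no atoms. The theorem therefore applies to such scores on any
sample space.

The difficulty in part (a) is that a fitting rule may change the variance of
\(\widehat C\) after seeing part of its error. We control this through a
conditional error function, as in adaptive trial design
\citep{ProschanHunsberger1995}. The unseen holdout makes that function smooth. A
variance change of size \(D\) then requires a correction of order \(D\), up to
the logarithm in \(\psi\), rather than of order \(\sqrt D\).

\paragraph{Width of the calibrated band.}
Let a fitting rule return \(s_j\in\mathcal S\) from the first \(j\) observations,
and take \(\widehat s=s_N\). For \(j=1,2,4,\ldots\), let \(U_j\) be the band of
\(s_j\) whose threshold is the \(\lceil cj\rceil\)th smallest of
\(s_j(Z_{j+1}),\ldots,s_j(Z_{2j})\). Put \(S_i=U_j\) for \(2j<i\le4j\), and
\(S_1=S_2=\varnothing\). This requires \(O(\log n)\) fits. Define
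\[
\varrho_j=\E_F\rho_F(s_j),\qquad
\bar\varrho_N=\Bigl(\frac1N\sum_{j=2^k\le N}j\sqrt{\varrho_j}\Bigr)^2 .
\]

\begin{theorem}[Oracle inequality]
\label{thm:oracle}
Fix \(A\ge A_*\) and \(\eta\in(0,1)\). There are \(C\) and \(n_0\), depending only
on \((c,\alpha,\varepsilon,A,K,\eta)\), such that for every fitting rule, every
\(K\)-regular \(F\), and every \(n\ge n_0\),
\[
\E_FL_F(\widehat T)\le\frac{\kappa}{\lambda_F\sqrt n}
+(1+\eta)\varrho_N+\eta\,\bar\varrho_N+\frac Cn .
\]
\end{theorem}

The calibration does not use \(K\), \(\eta\), or the rate of the fitting rule.
The rule may be, for example, a mean-tilted fit with an estimated tilt, or a
generalized-posterior summary of the endpoints.

\section{The Minimax Price of Placement}
\label{sec:price}

Let \(\mathcal F\) be any family of \(K\)-regular distributions. Its minimax
placement risk and its price of placement are
\[
r_n=\inf_{\widehat s}\sup_{F\in\mathcal F}\E_F\rho_F(\widehat s),\qquad
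\Pi_n=\inf_T\sup_{F\in\mathcal F}
\Bigl\{\E_FL_F(T)-\frac{\kappa}{\lambda_F\sqrt n}\Bigr\}.
\]
The first infimum is over all, possibly randomized, estimators in \(\mathcal S\)
based on \(n\) observations. The second is over tolerance procedures, which must
satisfy \eqref{eq:valid} also outside \(\mathcal F\).

\begin{theorem}[Reduction of tolerance width to estimation]
\label{thm:minimax}
Suppose that \(r_1<\infty\) and that, for some constant \(\Lambda\),
\begin{equation}
r_j\le\Lambda(n/j)^{3/2}(r_n+1/n),\qquad 1\le j\le n<\infty.
\label{eq:growth}
\end{equation}
Then for every \(\eta\in(0,1/2]\) there is \(C\) such that, for all large \(n\),
\[
(1-\eta)\,r_n-\frac Cn\;\le\;\Pi_n\;\le\;
(1+\eta)\,r_{\lfloor(1-\eta)n\rfloor}+\frac Cn .
\]
Given \(r_1<\infty\), condition \eqref{eq:growth} is automatic in the following
two cases.
\begin{enumerate}[label=(\alph*)]
\item If \(r_n\) is regularly varying and \(nr_n\to\infty\), then
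\(\Pi_n/r_n\to1\).
\item If \(r_n=O(1/n)\), then \(\Pi_n=O(1/n)\).
\end{enumerate}
\end{theorem}

Minimax results for estimation thus become optimality results for
distribution-free tolerance intervals. The first application is univariate.

\begin{corollary}[Smooth univariate densities]
\label{cor:holder}
Let \(\beta\ge1\), and let \(K\) be sufficiently large given \(c\) and \(\beta\).
Let \(\mathcal F\) consist of the \(K\)-regular univariate densities in the
H\"older ball of order \(\beta\) and radius \(K\) whose shortest interval has its
midpoint in \([-K,K]\). Then, as \(n\to\infty\),
\[
\Pi_n\asymp r_n\asymp n^{-2\beta/(2\beta+1)}.
\]
The order of \(\Pi_n\) is unchanged if \(L_F(T)\) is replaced by
\(\{w_F(T)-W_F\}_+\).
\end{corollary}

In the second application the constant is explicit. Let \(X\) be uniform on
\([0,1]\), and let \(Y-g(X)\) be standard Normal and independent of \(X\). For an
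integer \(\beta\ge1\), let \(g\) range over the periodic Sobolev ball
\(\int_0^1\{g^2+(g^{(\beta)})^2\}\le R\). The minimax mean integrated squared
error for \(g\) in this model is
\begin{equation}
\{1+o(1)\}P_{\beta,R}\,n^{-\frac{2\beta}{2\beta+1}},\qquad
P_{\beta,R}=\{R(2\beta+1)\}^{\frac1{2\beta+1}}
\Bigl\{\frac{\beta}{\pi(\beta+1)}\Bigr\}^{\frac{2\beta}{2\beta+1}}
\label{eq:pinsker}
\end{equation}
\citep{Pinsker1980,Efromovich1996}.

\begin{corollary}[Exact second-order width in regression]
\label{cor:pinsker}
In this model, let \(\mathcal S\) consist of all endpoint functions bounded in
absolute value by a fixed constant \(B\ge\sup_g\|g\|_\infty\). Put
\(h=\Phi^{-1}\{(1+c)/2\}\). Then
\[
\inf_T\sup_g\E_F\{W_F+L_F(T)\}
=2h+\frac{\kappa}{\phi(h)\sqrt n}
+\{1+o(1)\}\,h\,P_{\beta,R}\,n^{-2\beta/(2\beta+1)} .
\]
\end{corollary}

Sample splitting cannot attain these bounds. Say that a procedure is
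\emph{split at \(j\)} if its placement uses only \(Z_1,\ldots,Z_j\) and if, for
each value of those observations, it satisfies \eqref{eq:valid} as a function of
the remaining ones.

\begin{proposition}[Cost of splitting]
\label{prop:split}
There is \(C=C(c,\alpha,K)\) such that every procedure split at \(j\), where
\(1\le j<n\), satisfies
\[
\sup_{F\in\mathcal F}\Bigl\{\E_FL_F(T)-\frac{\kappa}{\lambda_F\sqrt n}\Bigr\}
\ge\frac{r_j}2+\frac{j}{Cn^{3/2}}-\frac Cn .
\]
\end{proposition}

Minimizing over \(j\) gives order \(n^{-3\beta/(4\beta+1)}\) in both corollaries.
At \(\beta=2\), for example, splitting costs at least order \(n^{-2/3}\), while
the optimum is \(n^{-4/5}\). When \(r_n\asymp1/n\), splitting costs at least
order \(n^{-3/4}\), while the optimum is \(O(1/n)\).

\section{Discussion}
\label{sec:discussion}

The separation of content, placement, and confidence has a quantitative form.
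Under the conditions of Theorem~\ref{thm:minimax}(a), each contributes its own
term to the optimal width. Requiring finite-sample validity for all continuous
distributions changes neither the rate nor the constant of the placement term.

The constant \(A_*\) can be extracted from the proof, but it is conservative. We
make no claim of improvement at the sample sizes simulated by
\citet{DeLeon2026}. The width theory excludes flat width profiles, disconnected
level sets, and shortest intervals at a support boundary, although
Theorem~\ref{thm:calibration} still applies to them. In parametric models, the
constant of the \(1/n\) term is not identified. For the uncharged loss
\(\{w_F(T)-W_F\}_+\), Corollary~\ref{cor:holder} gives the order of the second
term but not its constant.

\appendix
\section*{Supplement: Proofs}

The letter \(C\) denotes a positive constant that may change between occurrences
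and depends only on the fixed parameters of the statement being proved. We write
\(\lambda\), \(W\), \(w\), and \(\rho\) without the subscript \(F\). We use the
nonuniform Berry--Esseen inequality \citep{Nagaev1965}: for iid \(\xi_i\) with
mean zero and variance one,
\begin{equation}
\Bigl|\Pr\Bigl(k^{-1/2}\sum_{i\le k}\xi_i\le x\Bigr)-\Phi(x)\Bigr|
\le\frac{C_0\,\E|\xi_1|^3}{\sqrt k\,(1+|x|)^3},
\label{eq:BE}
\end{equation}
where \(C_0\) is universal. By continuity of \(\Phi\), the same bound holds with
strict inequality inside the probability.

\section{Geometry of Regular Bands}

Let \(F\) be \(K\)-regular. A \(K\)-Lipschitz density is bounded by \(\sqrt K\),
so \(1/K\le\lambda\le\sqrt K\). Continuity gives \(f=\lambda\) at \(a_F(x)\) and
\(b_F(x)\). Every region \(S\) of finite width satisfies the excess-mass identity
\begin{equation}
\mathcal R(S):=\E\int_{(S\sd S_F)_X}|f(y\mid X)-\lambda|\,dy
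=\lambda\{w(S)-W\}-\{F(S)-c\}.
\label{eq:excess}
\end{equation}
This proves the optimality of \(S_F\), and it shows that
\(\lambda\rho(s)=\mathcal R\{B_c(s)\}\).

\begin{lemma}
\label{lem:geometry}
Let \(F\) be \(K\)-regular and let \(s\in\mathcal S\).
\begin{enumerate}[label=(\alph*)]
\item For real \(l,u\), put \(e=\min\{1,|l-a_F(x)|+|u-b_F(x)|\}\). The integral
of \(|f(\cdot\mid x)-\lambda|\) over \([l,u]\sd[a_F(x),b_F(x)]\) is at least
\(e^2/(16K^3)\).
\item \(F\{B_c(s)\sd S_F\}\le C\sqrt{\rho(s)}\).
\item For \(|q-c|<1/K\),
\[
\Bigl|w\{B_q(s)\}-w\{B_c(s)\}-\frac{q-c}{\lambda}\Bigr|
\le C|q-c|\bigl\{\sqrt{\rho(s)}+|q-c|\bigr\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the two intervals meet, their symmetric difference has length
\(|l-a_F(x)|+|u-b_F(x)|\). Otherwise its length is at least \(1/K\). In both
cases the length is at least \(e/K\). A part of length at least \(e/(2K)\)
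therefore lies at distance at least \(e/(8K)\) from both \(a_F(x)\) and
\(b_F(x)\). Apply (R2) on that part.

(b) Let \(e(x)\) be the quantity in (a) for \(l=a(x)-t_c\) and \(u=b(x)+t_c\). By
(a) and \eqref{eq:excess}, \(\E e(X)^2\le C\rho(s)\). Since \(f\) is bounded, the
conditional probability of the symmetric difference is at most \(Ce(x)\). Take
expectations and use the Cauchy--Schwarz inequality.

(c) By (R3), \(|t_q-t_c|\le K|q-c|\). A section of \(B_q(s)\sd B_c(s)\) has length
at most \(2|t_q-t_c|\), and each of its points is within \(|t_q-t_c|\) of
\(a(x)-t_c\) or \(b(x)+t_c\). At such points, (R1) and the boundedness of \(f\)
give \(|f-\lambda|\le C\{e(x)+|q-c|\}\). Integrate \(\lambda-f\) over the section,
average over \(X\), and divide by \(\lambda\).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\paragraph{Alternatives.}
For \(0<\theta<1/K\), let \(G_\theta\) have density, relative to \(F\), equal to
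\(1-\theta/c\) on \(S_F\) and \(1+\theta/(1-c)\) elsewhere. This is a continuous
distribution. For every region \(S\),
\[
G_\theta(S)=F(S)-\theta\{1-d(S)\},\qquad
d(S)=\frac{F(S_F\setminus S)}{c}+\frac{F(S\setminus S_F)}{1-c}\in[0,2].
\]

Suppose that \(T=\{s\le t\}\) has \(G_\theta(T)\ge c\). Lower its threshold to
obtain \(T'\subseteq T\) with \(G_\theta(T')=c\). Then
\(q=F(T')=c+\theta\{1-d(T')\}\) satisfies \(|q-c|\le\theta\), so
\(T'=B_q(s)\) by (R3). Lemma~\ref{lem:geometry}(b) gives
\(d(T')\le C\{\sqrt{\rho(s)}+\theta\}\). Part (c) then gives
\[
w(T)-W\ge\rho(s)+\frac\theta\lambda-C\theta\{\sqrt{\rho(s)}+\theta\}
\ge(1-\eta)\rho(s)+\gamma(\theta),
\]
where \(\gamma(\theta)=\theta/\lambda-C_1\theta^2\) and \(C_1=C_1(c,K,\eta)\).
Choose \(\theta_1\in(0,1/K)\), depending only on \((c,K,\eta)\), such that
\(\gamma\) is increasing on \([0,\theta_1]\).

For the given procedure, put \(\Xi=w(T)-W-(1-\eta)\rho(\widehat s)\). Since \(F\)
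is fixed, \(\Xi\) is a statistic. The preceding display and \eqref{eq:valid}
imply
\[
\Pr\nolimits_{G_\theta}^n\{\Xi<\gamma(\theta)\}\le\alpha,
\qquad 0<\theta\le\theta_1 .
\]

\paragraph{Testing.}
The likelihood ratio of \(F^n\) to \(G_\theta^n\) is increasing in
\(J=\#\{i:Z_i\in S_F\}\). Let \(k\) be the least integer with
\(\Pr_{G_\theta}^n(J>k)\le\alpha\). The most powerful level-\(\alpha\) test
accepts \(G_\theta\) whenever \(J<k\), so
\(\Pr_F^n\{\Xi\ge\gamma(\theta)\}\ge\Pr_F^n(J<k)\). Under \(G_\theta\), the count
\(J\) is binomial with parameter \(c-\theta\ge c/2\). For large \(n\),
\eqref{eq:BE} gives
\[
k\ge n(c-\theta)+z\sqrt{n(c-\theta)(1-c+\theta)}-C
\ge nc+z\sigma\sqrt n-C_2-(n+C_2\sqrt n)\theta .
\]
Therefore \(\Pr_F^n\{\Xi\ge\gamma(\theta)\}\ge\Pr_F^n(\tau>\theta)\), where
\[
\tau=\frac{nc-J+z\sigma\sqrt n-C_2}{n+C_2\sqrt n}.
\]
Under \(F\), we have \(\E\tau^2\le C/n\), and integration of \eqref{eq:BE} gives
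\(\E\tau_+\ge\kappa/\sqrt n-C/n\). Integrating the probability bound against
\(\gamma'(\theta)\,d\theta\) yields
\[
\E\,\Xi_+\ge\E\gamma\{\min(\tau_+,\theta_1)\}
\ge\frac{\E\tau_+}{\lambda}-C\,\E\tau^2
\ge\frac{\kappa}{\lambda\sqrt n}-\frac Cn .
\]
Enlarging \(C\) makes the final bound trivial for the remaining \(n\).

By definition, \(L_F(T)\ge\Xi_++(1-\eta)\rho(\widehat s)\), which proves
\eqref{eq:lower}. When \(F(T)\ge c\), we have \(\Xi\ge0\). Hence
\(\{w(T)-W\}_+\ge\Xi_++(1-\eta)\rho(\widehat s)\ind\{F(T)\ge c\}\), which proves
\eqref{eq:lower-plain}. \qed

\section{Proof of Theorem~\ref{thm:calibration}}

\subsection{Decomposition}

Any external randomization is included in the initial \(\sigma\)-field. Let
\(\mathcal G\) be generated by it and by \(Z_1,\ldots,Z_N\). Write
\(B_q=B_q(\widehat s)\), \(p_i=F(S_i)\), \(\Delta=\sqrt nD\), and
\(v_0=(1-\nu)\sigma^2\ge\varepsilon\sigma^2\). Define
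\[
M_i=\frac1{\sqrt n}\sum_{l\le i}\{\ind(Z_l\in S_l)-p_l\},\qquad
V_i=\frac1n\sum_{l\le i}p_l(1-p_l),\qquad
H_q=\sqrt n\,(\Pm-F)(\ind_{B_q}-\nu\bar g).
\]
Then \(M_i\) is a martingale with predictable variance \(V_i\), and
\begin{equation}
\sqrt n\,\{\widehat C(B_q)-q\}=M_N+H_q .
\label{eq:decomp}
\end{equation}
Since \(|p_i-c|\le F(S_i\sd B_c)\),
\begin{equation}
|V_N-\nu\sigma^2|\le\frac1n\sum_{i\le N}|p_i(1-p_i)-\sigma^2|\le D .
\label{eq:V}
\end{equation}

Put \(\chi=\ind_{B_q}-\bar g\) and \(D_q=F|\chi|\). Then \(D_c=D\) and
\(D_q\le D+|q-c|\). Because
\(\ind_{B_q}-\nu\bar g=(1-\nu)\ind_{B_q}+\nu\chi\), the variance of \(H_q\) given
\(\mathcal G\) is
\[
v(q)=(1-\nu)q(1-q)+2\nu\Cov_F(\ind_{B_q},\chi)
+\frac{\nu^2}{1-\nu}\Var_F(\chi).
\]
The function \(\chi\) is nonnegative on \(B_q\), nonpositive elsewhere, and
bounded by one in absolute value. The covariance and the variance in this
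display therefore lie in \([0,D_q]\), and
\begin{equation}
0\le v(q)-(1-\nu)q(1-q)\le D_q/\varepsilon .
\label{eq:v}
\end{equation}
For \(c\le q\le(1+c)/2\), it follows that \(1/C\le v(q)\le C\). Given
\(\mathcal G\), the variable \(H_q\) is a sum of \(m\) iid centered terms bounded
by \(C/\sqrt n\). Thus \eqref{eq:BE} gives, for these \(q\),
\begin{equation}
\bigl|\Pr(H_q<x\mid\mathcal G)-\Phi\{x/\sqrt{v(q)}\}\bigr|
\le Cn^{-1/2}(1+|x|)^{-3}.
\label{eq:BEH}
\end{equation}
Finally, \(\psi\) is increasing, \(\psi(x)\ge1+x\), and
\(\psi(2x+2)\le5\psi(x)\).

\subsection{Validity}

In this subsection the constants do not depend on \(A\). If
\(F(\widehat T)<c\), then \(\widehat t<t_c\), so \(B_c\) is certified. By
Hoeffding's inequality, \(B_c\) meets the second criterion in \eqref{eq:certify}
with probability at most \(\alpha/n\). It remains to treat the first criterion.

\paragraph{Step 1: replacing the estimated disagreement.}
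The inequality \(\Delta\le2\sqrt n\,\widehat D(B_c)+2\) is trivial if
\(\Delta\le2\). Otherwise the multiplicative Chernoff bound shows that it fails
with conditional probability at most
\(\exp(-mD/8)\le\exp(-\varepsilon\sqrt n/4)\). When it holds, the first criterion
implies \(M_N+H_c\ge z\sigma+A\psi(\Delta)/(5\sqrt n)\), and hence the event
\[
\mathcal E=\{M_N+H_c\ge z'\sigma+\pi_n\},\qquad
z'=z+\frac{A}{10\sigma\sqrt n},\qquad
\pi_n=\frac{A\psi(\Delta)}{10\sqrt n}.
\]

\paragraph{Step 2: large disagreement.}
If \(D>v_0/2\), then \(\pi_n\ge A\sqrt{\log n}/C\). The sum \(M_N+H_c\) is the
terminal value of a martingale with \(n\) increments bounded by \(C/\sqrt n\).
Since \(z'>0\), Azuma's inequality gives \(\Pr(\mathcal E,\,D>v_0/2)\le1/n\) once
\(A\) exceeds a constant.

\paragraph{Step 3: a conditional error function.}
Define
\[
\Upsilon(x,v)=\Phi\Bigl(\frac{x-z'\sigma}{\sqrt{\sigma^2-v}}\Bigr),
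\qquad 0\le v\le\sigma^2-v_0/2 .
\]
On this domain, \(\partial_v\Upsilon+\frac12\partial_x^2\Upsilon=0\), and all
partial derivatives up to order three are bounded by \(C\). Let \(i_*\) be the
largest \(i\in\{0,\ldots,N\}\) with \(V_i\le\sigma^2-v_0/2\). The event
\(\{i\le i_*\}\) is determined before \(Z_i\) is observed. On that event,
Taylor's formula shows that
\(\Upsilon(M_i,V_i)-\Upsilon(M_{i-1},V_{i-1})\) has conditional mean at most
\(Cn^{-3/2}\). By \eqref{eq:V}, \(i_*=N\) whenever \(D\le v_0/2\). Summing the
increments and using \(\Upsilon\ge0\), we obtain
\begin{equation}
\E\{\Upsilon(M_N,V_N)\,;\,D\le v_0/2\}\le1-\Phi(z')+C/\sqrt n .
\label{eq:budget}
\end{equation}

\paragraph{Step 4: small disagreement.}
Suppose that \(D\le v_0/2\), and put
\[
\xi=\frac{M_N-z'\sigma}{\sqrt{\sigma^2-V_N}},\qquad
\omega=\sqrt{\frac{\sigma^2-V_N}{v(c)}} .
\]
Then \(\Upsilon(M_N,V_N)=\Phi(\xi)\). Equations \eqref{eq:V} and \eqref{eq:v} give
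\(\omega\ge1/C\) and \(|\omega-1|\le CD\). By \eqref{eq:BEH},
\[
\Pr(\mathcal E\mid\mathcal G)\le
\Phi\{\omega\xi-\pi_n/\sqrt{v(c)}\}+C/\sqrt n .
\]
If \(|\omega-1||\xi|\le\pi_n/\sqrt{v(c)}\), the first term is at most
\(\Phi(\xi)\). Otherwise \(D>0\) and
\(|\xi|\ge\pi_n/(CD)\ge A\sqrt{\log(3+\Delta)}/C\). The mean value theorem then
gives
\[
|\Phi(\omega\xi)-\Phi(\xi)|\le CD\exp(-\xi^2/C)
\le CD\,(3+\Delta)^{-A^2/C}\le C/\sqrt n,
\]
provided that \(A\) exceeds a constant. In both cases,
\(\Pr(\mathcal E\mid\mathcal G)\le\Upsilon(M_N,V_N)+C/\sqrt n\).

\paragraph{Step 5: choice of the constant.}
Combine Steps 1, 2, and 4 with \eqref{eq:budget}. There are \(A_0\) and \(C_3\)
such that, for \(A\ge A_0\),
\[
\Pr(B_c\text{ is certified})\le
1-\Phi\Bigl(z+\frac{A}{10\sigma\sqrt n}\Bigr)+\frac{C_3}{\sqrt n}.
\]
Take \(A_1=\max\{A_0,10\sigma C_3/\phi(z+1)\}\) and
\(n_1=\{A_1/(10\sigma)\}^2\). For \(A=A_1\) and \(n\ge n_1\), the right side is at
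most \(\alpha\). Increasing \(A\) only makes certification harder. Put
\(A_*=\max(A_1,2n_1)\). If \(n<n_1\) and \(A\ge A_*\), the first criterion is
never met, because \(\widehat C\le2<A/n\). The failure probability is then at
most \(\alpha/n\). This proves (a).

\subsection{Calibration cost}

Constants may now depend on \(A\), and \(n\) is large. Adding one holdout point to
a region increases \(\widehat C\) by \(1/m\) and changes \(\widehat D\) by at most
\(1/m\). On \([0,\sqrt n]\) we have \(\psi'\le C\sqrt{\log n}\), so the penalty
changes by less than \(1/m\). Certification is therefore preserved when a region
is enlarged. In particular, \(F(\widehat T)>q\) implies that \(B_q\) is not
certified. The second criterion and Hoeffding's inequality give
\begin{equation}
\Pr(\sqrt n\,Q>\log n\mid\mathcal G)\le n^{-4}.
\label{eq:tail}
\end{equation}

Let \(q=c+u/\sqrt n\) with \(0\le u\le\log n\). The exponential Markov inequality
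shows that \(\widehat D(B_q)\le2D_q+n^{-1/2}\), except with conditional
probability at most \(\exp(-\varepsilon\sqrt n)\). When this inequality holds,
\[
A\psi\{\sqrt n\,\widehat D(B_q)\}\le A\psi(2\Delta+2u+1)
\le C_4\{\psi(\Delta)+u^2\}.
\]
By \eqref{eq:decomp}, failure to certify \(B_q\) then implies
\(H_q<\zeta-u'\), where
\[
\zeta=z\sigma-M_N+C_4\psi(\Delta)/\sqrt n,\qquad u'=u-C_4u^2/\sqrt n .
\]
Equation \eqref{eq:v} gives \(|v(q)-v_0|\le C(\Delta+u)/\sqrt n\). Also,
\(|\partial_v\Phi(x/\sqrt v)|\le C(1+|x|)^{-3}\) for \(v\) in a fixed compact
subset of \((0,\infty)\). Together with \eqref{eq:BEH}, these bounds yield
\begin{equation}
\Pr(\sqrt n\,Q>u\mid\mathcal G)\le
\Phi\Bigl(\frac{\zeta-u'}{\sqrt{v_0}}\Bigr)
+\frac{C(1+\Delta+u)}{\sqrt n\,(1+|\zeta-u'|)^3}
+\exp(-\varepsilon\sqrt n).
\label{eq:survival}
\end{equation}

On \([0,\log n]\), the map \(u\mapsto u'\) is increasing, with \(u\le2u'\) and
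\(du/du'\le\min(2,1+Cu'/\sqrt n)\). Let \(\Psi_v(x)\) be the expected positive
part of a Normal variable with mean \(x\) and variance \(v\). Integrating
\eqref{eq:survival}, and using \eqref{eq:tail} for larger \(u\), gives
\[
\sqrt n\,\E(Q\mid\mathcal G)\le\Psi_{v_0}(\zeta)
+\frac{C(1+\Delta+\zeta^2)}{\sqrt n}.
\]
Integrating against \(2u\,du\), and using \(1+\Delta+u\le C\sqrt n\), gives
\(n\E(Q^2\mid\mathcal G)\le C(1+\zeta^2)\). Since \(\E M_N^2\le1\) and
\(\psi(\Delta)\le Cn\), we have \(\E\zeta^2\le C\,\E\psi(\Delta)\). This proves the
bound on \(\E Q^2\). As \(\Psi_{v_0}\) is \(1\)-Lipschitz, it also gives
\[
\sqrt n\,\E Q\le\E\Psi_{v_0}(z\sigma-M_N)+C\,\E\psi(\Delta)/\sqrt n .
\]

Finally, \(\partial_v\Psi_v=\frac12\Psi_v''\), and for \(v\ge v_0\) the
\(x\)-derivatives of orders two to four are bounded. By Taylor's formula, the
\(i\)th increment of \(\Psi_{\sigma^2(1-i/n)}(z\sigma-M_i)\) has conditional mean
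at most \(C|p_i(1-p_i)-\sigma^2|/n+Cn^{-3/2}\). Summing over \(i\le N\) and using
\eqref{eq:V},
\[
\E\Psi_{v_0}(z\sigma-M_N)\le\Psi_{\sigma^2}(z\sigma)+C\,\E D+C/\sqrt n
\le\kappa+C\,\E\psi(\Delta)/\sqrt n .
\]
This proves (b). \qed

\section{Proofs of the Width Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We may assume that \(\varrho_N\) and \(\bar\varrho_N\) are finite. Let \(n\) be
large. On \(\{\sqrt n\,Q\le\log n\}\), condition (R3) and
Lemma~\ref{lem:geometry}(c) give
\[
L_F(\widehat T)\le\rho(\widehat s)+\frac Q\lambda
+CQ\{\sqrt{\rho(\widehat s)}+Q\}
\le(1+\eta/2)\rho(\widehat s)+\frac Q\lambda+CQ^2 .
\]
A region containing the whole holdout is certified. On the complementary event
we may therefore use
\[
L_F(\widehat T)\le\rho(\widehat s)+2\max_{i>N}|\widehat s(Z_i)-t_c|.
\]
By (R3) and Chebyshev's inequality, \(t_c\) is within \(C\) of the mean score, so
the maximum has conditional second moment at most \(Cn\). By \eqref{eq:tail} and
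the Cauchy--Schwarz inequality, its contribution is at most \(C/n\).
Theorem~\ref{thm:calibration}(b) now gives
\begin{equation}
\E L_F(\widehat T)\le\frac{\kappa}{\lambda\sqrt n}+(1+\eta/2)\varrho_N
+\frac{C}{n}\,\E\psi(\sqrt nD).
\label{eq:pre-oracle}
\end{equation}

The content of \(U_j\) has the
\(\mathrm{Beta}(\lceil cj\rceil,j+1-\lceil cj\rceil)\) law, so
\(\E\{F(U_j)-c\}^2\le C/j\). The bands \(U_j\) and \(B_c(s_j)\) are nested.
Lemma~\ref{lem:geometry}(b) therefore gives
\[
F\{U_j\sd B_c(\widehat s)\}\le|F(U_j)-c|+C\sqrt{\rho(s_j)}
+C\sqrt{\rho(\widehat s)} .
\]
Each \(U_j\) is used at most \(2j\) times. By Minkowski's inequality,
\(\E D^2\le C(\varrho_N+\bar\varrho_N+1/n)\). For every \(\delta>0\) there is
\(C_\delta\) with \(\psi(x)\le\delta x^2+C_\delta\). Substitute this in
\eqref{eq:pre-oracle} and choose \(\delta\) small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
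The lower bound follows from \eqref{eq:lower}. For the upper bound, choose
estimators \(s_j\) with \(\sup_F\varrho_j\le r_j+1/j\), and take
\(\varepsilon=\eta\). Condition \eqref{eq:growth} gives
\[
\sqrt{\bar\varrho_N}\le C\sqrt{r_N+1/N}\sum_{j=2^k\le N}(j/N)^{1/4}
\le C\sqrt{r_N+1/N}.
\]
By Theorem~\ref{thm:calibration}(a), \(\widehat T\) is a tolerance procedure.
Apply Theorem~\ref{thm:oracle} with a sufficiently small multiple of \(\eta\).

In case (a), \(r_n\) is nonincreasing and \(nr_n\to\infty\), so its index of
regular variation lies in \([-1,0]\). Potter's bounds and \(r_1<\infty\) give
\eqref{e q:growth}. Moreover,
\(\limsup_nr_{\lfloor(1-\eta)n\rfloor}/r_n\le(1-\eta)^{-1}\). Divide the two-sided
bound by \(r_n\), let \(n\to\infty\), and then let \(\eta\downarrow0\). In case
(b), both \eqref{eq:growth} and the conclusion follow from \(r_j\le C/j\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
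Given the first \(j\) observations, the procedure is a tolerance procedure based
on \(n-j\) observations. It is therefore also one based on
\(n'=\max(n-j,\lceil n/2\rceil)\) observations, some of which may be ignored.
Apply \eqref{eq:lower} conditionally, with sample size \(n'\) and \(\eta=1/2\).
Since \(n-n'\ge j/3\), we have \((n')^{-1/2}-n^{-1/2}\ge j/(6n^{3/2})\). Use
\(\lambda\le\sqrt K\), average over the first \(j\) observations, and take the
supremum over \(F\).
\end{proof}

\section{Proofs of the Applications}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
A univariate placement determines its family of intervals through its midpoint
\(\mu\). Let \(\mu_F\) be the optimal midpoint. Put \(b_n=n^{-1/(2\beta+1)}\) and
\(\delta=b_n^\beta\), and let \(n\) be large.

\emph{Upper bound for \(r_n\).}
Shifting \(S_F\) by \(u\) loses content at most \(Ku^2\). By (R3), the regret of
\(\mu_F+u\) is at most \(2K^2u^2\) when \(|u|<1/K\). It is always at most
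\(2|u|\). Hence
\begin{equation}
\rho(\mu)\le C\min(1,|\mu-\mu_F|)^2,\qquad |\mu|\le K.
\label{eq:quadratic}
\end{equation}

Let \(\widehat W\) be the shortest length of an interval with empirical content
at least \(c\), capped at \(K\). Note that \(W\le1/\lambda\le K\). Let
\(\epsilon_n\) be the largest difference between empirical and true interval
contents. Nonnegativity in \eqref{eq:excess} gives
\(\widehat W\ge W-K\epsilon_n\). Condition (R3) gives
\(\widehat W\le W+2K\epsilon_n\) when \(\epsilon_n<1/K\). Thus
\(|\widehat W-W|\le C\epsilon_n\), and the Dvoretzky--Kiefer--Wolfowitz inequality
gives \(\E(\widehat W-W)^2\le C/n\).

The next step is a standard plug-in argument for level sets
\citep[cf.][]{RigolletVert2009}. Let \(\widehat f\) be a kernel density estimate
with bandwidth \(b_n\) and a bounded, compactly supported kernel of order
\(\lfloor\beta\rfloor\). Taylor's formula and direct moment calculations give
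\[
\sup_y|\E\widehat f(y)-f(y)|\le C\delta,\qquad
\sup_y\E|\widehat f(y)-f(y)|^4\le C\delta^4,\qquad
\int\Var\widehat f\le C\delta^2 .
\]
Put \(\Gamma=\int(|\widehat f-f|-|f-\lambda|/2)_+\). At distance \(d\le1\) from
\(\{a_F,b_F\}\), condition (R2) bounds the mean of the integrand by
\(C\min(\delta,\delta^4/d^3)\). At larger distances, the integrand is at most
\(K(\widehat f-\E\widehat f)^2\) once the bias is below \(1/(4K)\). Hence
\(\E\Gamma\le C\delta^2\).

Let \(\widehat S\) maximize \(\int_S\widehat f\) over intervals of length
\(\widehat W\) with midpoint in \([-K,K]\). Let \(S'\) be the interval of that
length with midpoint \(\mu_F\). By \eqref{eq:excess},
\[
\mathcal R(\widehat S)-\mathcal R(S')=F(S')-F(\widehat S)
\le\int_{\widehat S\sd S'}|\widehat f-f|
\le\tfrac12\{\mathcal R(\widehat S)+\mathcal R(S')\}+2\Gamma .
\]
Since \(\mathcal R(S')\le C(\widehat W-W)^2\), we obtain
\(\E\mathcal R(\widehat S)\le C\delta^2\). Lemma~\ref{lem:geometry}(a) and
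\eqref{eq:quadratic} show that the midpoint of \(\widehat S\) has expected regret
at most \(C\delta^2\).

\emph{Lower bound.}
Put \(h=\Phi^{-1}\{(1+c)/2\}\). Take a smooth compactly supported function
\(\vartheta\) with \(\vartheta(0)=1\) and with integral zero on each of
\((-\infty,0]\) and \([0,\infty)\). For a small fixed \(k_0>0\), define
\[
f_0=\phi,\qquad f_1(y)=\phi(y)+k_0\delta\,\vartheta\{(y-h)/b_n\}.
\]
The perturbation is supported near \(h\), and its derivative is at most \(Ck_0\)
in absolute value because \(\beta\ge1\). For small \(k_0\), therefore, \(f_1'\)
has the sign of \(\phi'\) and at least half its size. Both densities then belong
to \(\mathcal F\) for large \(K\). Their chi-squared divergence is at most
\(Ck_0^2/n\). Reduce \(k_0\) so that the two sample distributions have total
variation distance at most \(1/2-\alpha\).

The interval \([-h,h]\) has content \(c\) under \(f_1\), and
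\(f_1(h)-f_1(-h)=k_0\delta\). The shortest interval \([a_1,b_1]\) of \(f_1\) has
equal endpoint densities, so \(|a_1+h|+|b_1-h|\ge k_0\delta/K\). The two intervals
have equal content under \(f_1\), so their endpoints differ in the same
direction. The optimal midpoints of \(f_0\) and \(f_1\) thus differ by at least
\(k_0\delta/(2K)\).

Under one of the two densities, any estimated midpoint errs by at least half
this amount with probability at least \(1/4+\alpha/2\). On that event,
Lemma~\ref{lem:geometry}(a) gives regret at least \(\delta^2/C\). Hence
\(r_n\asymp\delta^2\). Condition \eqref{eq:growth} follows, and
Theorem~\ref{thm:minimax} gives \(\Pi_n\asymp\delta^2\).

For a tolerance procedure, the error event and \(\{F(T)\ge c\}\) occur together
with probability at least \(1/4-\alpha/2>0\). Inequality \eqref{eq:lower-plain}
therefore gives the same lower bound for the uncharged loss. The upper bound
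carries over because \(\{w(T)-W\}_+\le L_F(T)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pinsker}]
Here \(\lambda=\phi(h)\) and \(W=2h\), and (R1) and (R2) hold for large \(K\).
Since \(a\), \(b\), and \(g\) are bounded, the scores have uniformly bounded
variances and uniformly bounded quantiles of orders near \(c\). At these
quantiles, the band is nonempty with probability at least \(c/2\), and the
conditional density at its endpoints is bounded below. This gives (R3).

By Theorem~\ref{thm:minimax}(a) and \eqref{eq:pinsker}, it suffices to show that
\(r_n\sim h\mathcal M_n\), where \(\mathcal M_n\) is the minimax mean integrated
squared error. Fix a small \(\delta>0\). Below, \(o_\delta(1)\) tends to zero with
\(\delta\), uniformly in all other quantities.

The Sobolev ball is bounded and equicontinuous. A regressogram with a fixed,
sufficiently large number of bins therefore gives an estimator \(\widetilde g\)
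with \(\|\widetilde g-g\|_\infty\le\delta/2\), except on an event whose
probability is \(O(1/n)\) uniformly in \(g\). Given any estimator, clip it
pointwise to \([\widetilde g-\delta/2,\widetilde g+\delta/2]\), and then to
\([-B,B]\). Outside the exceptional event, this replaces an error \(e(x)\) by one
of size at most \(\min\{|e(x)|,\delta\}\). On the exceptional event, both the
squared error and the regret are bounded.

Take any placement \(s\). Let \(e_1(x)\) and \(e_2(x)\) be the signed errors of
the endpoints of \(B_c(s)\) relative to \(g(x)-h\) and \(g(x)+h\). Then
\(e=(e_1+e_2)/2\) is the error of \((a+b)/2\) as an estimate of \(g\). If
\(\max(|e_1|,|e_2|)\le\sqrt\delta\), the identity \(|\phi'(\pm h)|=h\lambda\) shows
that the section integral in \eqref{eq:excess} equals
\[
\{1+o_\delta(1)\}\,h\lambda\,(e_1^2+e_2^2)/2\ \ge\
\{1+o_\delta(1)\}\,h\lambda e^2 .
\]
Otherwise, Lemma~\ref{lem:geometry}(a) bounds it below by
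\(\delta/C\ge h\lambda\delta^2\). Therefore
\[
\rho(s)\ge\{1+o_\delta(1)\}\,h\int_0^1\min(e^2,\delta^2).
\]
Clipping the estimated midpoint gives
\(h\mathcal M_n\le\{1+o_\delta(1)\}r_n+O(1/n)\).

Conversely, clip a nearly minimax estimator of \(g\), and use the result for both
\(a\) and \(b\). When its error satisfies \(\|e\|_\infty\le\delta\), we have
\(h\le t_c\le h+\delta\). Taylor's formula gives
\[
c=\int_0^1\{\Phi(e+t_c)-\Phi(e-t_c)\}
=c+\{1+o_\delta(1)\}\,2\lambda(t_c-h)
-\{1+o_\delta(1)\}\,h\lambda\int_0^1e^2 .
\]
The regret is \(2(t_c-h)\), so
\(r_n\le\{1+o_\delta(1)\}h\mathcal M_n+O(1/n)\). Let \(n\to\infty\) and then
\(\delta\downarrow0\).
\end{proof}

\end{document}
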